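# On Hyperproperties, Robot Fleets, and the Price of Strategy Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic HyperATL$^*_S$ can state that agents reach a goal as quickly with a shared strategy as with separate ones, and its model-checking problem is decidable on every finite game structure. Since sharing is meant to make strategies scale, one would like to verify such statements for all numbers of agents at once. We show that this is impossible, already for identical finite-state robots that never interact and move towards an absorbing goal against an adversarial environment. We consider two squads of $N$ robots with different starting states. The *price of sharing* is the time lost by using one strategy overall instead of one per squad. For fleets that can reach the goal with one strategy for every $N$, we prove that **(1)** the possible prices are *exactly* the polynomially bounded functions from fleet sizes to natural numbers that are computable in time polynomial in $N$, and **(2)** it is undecidable whether sharing is free for all $N$ or slows the fleet down by a factor $\Theta(N^\varepsilon)$ for some $\varepsilon>0$. We also **(3)** construct a robot whose optimal arrival time under a shared strategy is $\Theta(N^\alpha)$ for a *transcendental* number $\alpha$.

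## 1 Introduction

Alternating-time temporal logic describes what coalitions of agents can enforce (Alur, Henzinger, and Kupferman 2002). Beutner and Finkbeiner (2024a) extend it to HyperATL$^*_S$, in which a formula can compare the outcomes of several strategic interactions and can require agents to share a strategy. They prove that model checking on finite concurrent game structures is decidable.

Their motivating example for sharing is a team of robots that should reach a target without delay although all robots run the same strategy. The motivation is scalability, but the algorithm treats one team size at a time. We ask whether the decidability result can be improved to cover *all* sizes, for instance through a computable cutoff.

**Example 1.** Two squads $A$ and $B$ consist of $N$ identical robots each and start from different depots. Each robot has to get home, and an environment resolves the nondeterminism in its moves. The robots do not affect each other. Is one strategy for the whole fleet as fast as one strategy per squad? With $\mathit{tgt}$ meaning that all robots are home, this is the formula

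$$\varphi_{\mathrm{free}} \;:=\; \langle\!\langle A\cup B\rangle\!\rangle_{\mathrm{one}}\,\pi.\; [\![A\cup B]\!]_{\mathrm{two}}\,\pi'.\; (\neg \mathit{tgt}_{\pi'})\;\mathsf U\;\mathit{tgt}_{\pi},$$

with sharing constraints $\mathrm{one}:=(A\cup B)^2$ and $\mathrm{two}:=A^2\cup B^2$. If each squad is viewed as a single agent, this is the *Optimality II* template of Beutner and Finkbeiner (2024a).

There are good reasons to expect decidability. Whether one strategy can bring the fleet home for every $N$ is the population control problem, which is EXPTIME-complete and has doubly exponential cutoffs (Bertrand et al. 2019). We call such fleets *controllable*. Moreover, if we drop the sharing constraint on $\pi'$, checking the formula for all $N$ is in NP (Proposition 1).

**The Price of Sharing.** We determine exactly how the time lost by sharing can depend on $N$. For a controllable fleet, this price is polynomially bounded and computable in time polynomial in $N$. We show that *every* function into the natural numbers with these two properties is the price of some controllable fleet (Theorem 1). For example, there is a fleet that satisfies $\varphi_{\mathrm{free}}$ exactly when $N$ is prime. It follows that checking $\varphi_{\mathrm{free}}$ for all $N$ is $\Pi^0_1$-complete and that there is no computable cutoff.

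**Approximation and Growth Rates.** The prices in Theorem 1 can be tiny compared with the total running time, so one might still hope to bound the *relative* slowdown. A second construction rules this out. No algorithm separates the controllable fleets in which sharing is always free from those in which it costs a factor $\Theta(N^\varepsilon)$, where $\varepsilon>0$ may depend on the fleet (Theorem 2). This construction computes in the exponent of $N$. It also gives a robot with optimal arrival time $\Theta(N^{3.9368\ldots})$, where the exponent is transcendental (Theorem 3).

## 2 Related Work

HyperATL$^*_S$ builds on HyperATL$^*$, whose model-checking problem is non-elementary (Beutner and Finkbeiner 2023). The more liberal quantification of Hyper Strategy Logic makes model checking undecidable on finite structures (Beutner and Finkbeiner 2024b). We stay within the decidable logic and vary the number of agents. Waldburger et al. (2024) show that parameterized HyperLTL verification is undecidable for population protocols, whose agents, unlike ours, interact.

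The closest work is that of Bertrand et al. (2019), who introduce the population games that underlie our fleets. Besides deciding controllability, they bound the arrival time by a polynomial in $N$ and nest gadgets to force arbitrarily high degrees. Our polynomial delays follow this nesting idea. Controllability is also EXPTIME-complete when the environment is random (Gimbert, Mascle, and Totzke 2024). For adversarial populations, we know of no earlier result on comparing optimal arrival times and of no irrational exponent.

In neighboring models, exponents are well behaved. Terminating size-change systems have complexity $\Theta(N^\alpha)$ for a computable rational $\alpha$ (Colcombet, Daviaud, and Zuleger 2014). Strongly connected vector addition systems with states have a computable integer exponent if their complexity is polynomial (Zuleger 2020). Theorems 2 and 3 show that nothing of this kind holds for population games.

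That comparing two monotone systems can be undecidable is known from Petri nets, where Rabin and Hack used weak computation of polynomials (Hack 1976). We also use two classical reduction techniques: one player may challenge the other's simulation of a machine, and Post's correspondence problem is encoded through radix expansions (Paterson 1970).

## 3 Preliminaries

A *concurrent game structure* (CGS) has finite sets of states, agents, and actions, an initial state, and a labeling of states with atomic propositions. Its transition function maps a state and one action per agent to the next state. A *strategy* maps finite state sequences to actions, so strategies are deterministic and have perfect information. One strategy per agent determines a path from the initial state.

**HyperATL$^*_S$.** We only need formulas in prenex form. A *sharing constraint* $\xi$ is a set of pairs of agents. Strategies *respect* $\xi$ if agents $i$ and $j$ have the same strategy whenever $(i,j)\in\xi$. In this paper, $\xi$ only relates members of the quantified coalition $C$.

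- $\langle\!\langle C\rangle\!\rangle_\xi\,\pi.\,\varphi$ holds if $C$ has strategies respecting $\xi$ such that, for all strategies of the other agents, $\varphi$ holds with $\pi$ bound to the resulting path.
- $[\![C]\!]_\xi\,\pi.\,\varphi$ holds if, for all strategies of $C$ respecting $\xi$, this is the case for some strategies of the other agents.

The body is an LTL formula that is evaluated synchronously on all bound paths, where $a_\pi$ refers to proposition $a$ on path $\pi$.

**Population Games.** We use the model of Bertrand et al. (2019).

**Definition 1.** A *robot* is a tuple $R=(Q,q_0,h,\mathbb A,\Delta)$ with a finite set of states $Q$, an initial state $q_0$, a home state $h$, a finite set of actions $\mathbb A$, and a transition function $\Delta:Q\times\mathbb A\to 2^Q\setminus\{\emptyset\}$ such that $\Delta(h,a)=\{h\}$ for all $a$.

In the game from $\vec q\in Q^n$, a *controller* (she) repeatedly picks one action $a$, and the *environment* (he) moves each of the $n$ robots to some $a$-successor. Let $T(\vec q)\in\mathbb N\cup\{\infty\}$ be the least number of steps within which she can force all robots home. This is the value of a finite reachability game, so both players have optimal positional strategies. The *arrival time* of $R$ is $T_R(N):=T(q_0^N)$. Throughout, $N\ge 1$.

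**Example 2.** The following robot is a variant of the splitting gadget of Bertrand et al. Action $s$ leads from $q_0$ to $l$ or $r$. Action $a$ leads from $l$ to $h$ and from $r$ to $q_0$. Action $b$ leads from $r$ to $h$ and from $l$ to $q_0$. All other moves from states other than $h$ lead to a sink $\bot$. The environment does best by splitting the robots evenly, so $T_R(N)=2\lfloor\log_2N\rfloor+2$.

## 4 Robot Fleets

**Definition 2.** A *fleet* is a robot $R$ together with a second starting state $q_1\in Q$. For each $N$, it defines a CGS $\mathcal G_N$ with states $Q^{2N}$ and initial state $q_0^Nq_1^N$. The agents are the squads $A=\{1,\dots,N\}$ and $B=\{N+1,\dots,2N\}$ and an environment agent. Each robot picks its own action. The environment picks, for each robot and each action, the successor under $\Delta$ to be used. The proposition $\mathit{tgt}$ holds only in $h^{2N}$.

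Let $t_\xi(N)\in\mathbb N\cup\{\infty\}$ be the least number of steps within which $A\cup B$ can enforce $\mathit{tgt}$ with strategies respecting $\xi$. The fleet is *controllable* if $t_{\mathrm{one}}(N)<\infty$ for all $N$. In this case, its *price of sharing* is the function $t_{\mathrm{one}}-t_{\mathrm{two}}$.

Robots that share a strategy see the same history and therefore pick the same action. Groups with separate strategies play independent games, and $h$ is absorbing. Hence

$$t_{\mathrm{one}}(N)=T(q_0^Nq_1^N),\qquad t_{\mathrm{two}}(N)=\max\{T(q_0^N),T(q_1^N)\},\qquad t_\emptyset(N)=\max\{T(q_0),T(q_1)\}.$$

We write $\varphi_\xi$ for the formula of Example 1 with $\xi$ in place of $\mathrm{two}$.

**Lemma 1.** *For every $\xi\subseteq\mathrm{one}$, we have $\mathcal G_N\models\varphi_\xi$ iff $t_{\mathrm{one}}(N)=t_\xi(N)<\infty$.*

*Proof.* Let $t(\pi)$ be the first position at which $\pi$ satisfies $\mathit{tgt}$, or $\infty$ if there is none. The body holds iff $t(\pi)$ is finite and $t(\pi)\le t(\pi')$. So the subformula starting at the second quantifier holds iff $t(\pi)$ is finite and $t(\pi)\le t_\xi(N)$. By König's lemma, the fleet can enforce this with one strategy iff $t_{\mathrm{one}}(N)$ is finite and at most $t_\xi(N)$. Finally, $t_\xi\le t_{\mathrm{one}}$ because $\xi\subseteq\mathrm{one}$. ∎

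Without sharing on the second path, all sizes can be checked at once.

**Proposition 1.** *Deciding whether a given fleet satisfies $\mathcal G_N\models\varphi_\emptyset$ for all $N$ is in NP.*

*Proof.* The value $t=t_\emptyset(N)$ is independent of $N$ and computable in polynomial time. If $t=\infty$, the answer is no. Otherwise $t<|Q|$, and we claim that the answer is yes iff $\Delta(\{q_0,q_1\},w)=\{h\}$ for some $w\in\mathbb A^t$.

Playing such a word works for every $N$. Conversely, let $N=|Q|^t$ and let the environment spread the robots in each state evenly over all successors. After actions $a_1\cdots a_i$ with $i\le t$, each state in $\Delta(\{q_0,q_1\},a_1\cdots a_i)$ holds at least $|Q|^{t-i}$ robots. A strategy that wins within $t$ steps therefore plays a word of the required kind. ∎

With sharing on both paths, we can compare two arbitrary arrival times.

**Lemma 2.** *From robots $R_1$ and $R_2$, we can compute a fleet with $t_{\mathrm{one}}=1+T_{R_1}$ and $t_{\mathrm{two}}=1+\min\{T_{R_1},T_{R_2}\}$.*

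*Proof.* Take the disjoint union of $R_1$ and $R_2$, identify their home states, and add states $q_0,q_1,\bot$ and actions $1,2$. From $q_0$, action $i$ leads to the initial state of $R_i$. From $q_1$, action $1$ leads to $h$. All unspecified moves from states other than $h$ lead to $\bot$. A common strategy must start with action $1$, whereas squad $A$ on its own may start with either action. ∎

### 4.1 Programs

We describe robots by programs whose variables hold *sets of robots*. An *expression* $e$ is a Boolean combination of variables and the set $\mathit{All}$ of robots that are not yet home. A *program* is a finite graph of locations with an initial location. Each edge has an optional *guard* $[e=\emptyset]$, followed by a finite sequence of commands of three kinds:

- $X:=e$ assigns a set.
- **choose** $X\subseteq e$ lets the environment assign any subset of $e$, possibly the empty one.
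- **release** $e$ sends the robots in $e$ home, removing them from $\mathit{All}$ and from all variables.

Initially, $|\mathit{All}|=N$ and all variables are empty. In each step, the controller takes an outgoing edge whose guard holds. Her aim is to make $\mathit{All}$ empty.

**Lemma 3.** *From a program, we can compute a robot $R$ such that $T_R(N)$ is the least number of steps within which the controller can force $\mathit{All}=\emptyset$.*

*Proof.* Apart from $h$ and a sink $\bot$, a state of the robot consists of the current location and one membership bit per variable. The actions are the edges. A robot's own bits determine whether it belongs to an expression, so it can execute all commands locally, using nondeterminism for **choose**. It moves to $\bot$ if the edge does not start at its location or if it belongs to the expression in the guard. An illegal edge thus sends some robot to $\bot$, after which the controller cannot win. ∎

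Guards can certify that a set is empty, but not that it is non-empty. There is also no command that forces the environment to choose a *single* robot. Our constructions work by making any other behavior unprofitable for him.

### 4.2 Delays

A *delay* is a program fragment with one entry and one exit that releases no robot and writes only to private variables, which it initializes before reading. Its *length* is the least number of steps within which the controller can force the exit. A delay leaves all other variables unchanged, so in a larger program we can treat it as a cost equal to its length.

Given a delay $P$ of length $d\geq 1$, we define **for** $e$ **do** $P$ with private variables $U$ and $Z$:

```
    U := e                           (one step)
L:  choose Z ⊆ U;  U := U \ Z        (one step)
    either [Z = ∅] exit              (one step)
    or     enter P, return to L      (one step, plus P)
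```

This delay has length exactly

$$3+|e|\,(d+2).\tag{1}$$

Indeed, the controller can exit at the first empty $Z$, which comes after at most $|e|$ non-empty ones. The environment can force $|e|$ iterations by choosing singletons.

Let $\|e\|:=\max\{|e|,1\}$. For each product $m$ of terms $\|e\|$, we define a delay **wait** $m$. The delay **wait** $1$ is a single edge, and **wait** $\|e\|\cdot m$ is "**wait** $m$; **for** $e$ **do wait** $m$". By (1), if $m$ has $k$ factors, then **wait** $m$ has length between $m$ and $7^km$. As long as no robot has been released, we write $N$ for the factor $\|\mathit{All}\|$.

A *clock* is a delay whose length is a polynomial in $n=|\mathit{All}|$ with non-negative coefficients. By (1), every polynomial is bounded on $n\ge1$ by the length of some clock.

## 5 The Exact Price of Sharing

We call $f:\mathbb N_{\ge1}\to\mathbb N$ *feasible* if $f(N)$ is bounded by a polynomial in $N$ and computable in time polynomial in $N$.

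**Theorem 1.** *A function is the price of sharing of some controllable fleet iff it is feasible. The fleet can be computed from a machine for the function together with the two polynomial bounds.*

### 5.1 Counter Games

A *counter game* is a finite list of instructions played by Min and Max. It has finitely many counters, which range over $\{0,\dots,N\}$ and start at $0$. The instructions are as follows.

- **min**$(\ell_0,\ell_1)$ and **max**$(\ell_0,\ell_1)$ let the respective player pick the next instruction.
- **dec**$(x,\ell_0,\ell_1)$ jumps to $\ell_0$ if $x=0$. Otherwise, it decrements $x$ and jumps to $\ell_1$.
- **flip**$(x,\ell)$ replaces $x$ by $N-x$ and jumps to $\ell$.
- **pay**$(\ell)$ makes one payment and jumps to $\ell$.
- **halt** ends the play.

**Lemma 4.** *For every feasible $f$, we can construct a counter game and a polynomial $b$ such that, for all $N$, every play executes at most $b(N)$ instructions, and the minimax value of the number of payments is $f(N)$.*

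*Proof.* The sequence flip, dec, flip increments a counter and detects overflow. Using digits in base $N+1$, we thus obtain counters with range below $(N+1)^k$ for any fixed $k$.

Fix $k$ with $f(N)<(N+1)^k$ for all $N$. The language $\{0^N1^j\mid j\le f(N)\}$ is in P, which equals alternating logarithmic space (Chandra, Kozen, and Stockmeyer 1981). Take an alternating logspace machine for it. By adding a step counter, we may assume that all branches halt in polynomial time. For $j<(N+1)^k$, the input head position and the two halves of the work tape are numbers polynomially bounded in $N$. The standard simulation of tapes by counters (Fischer, Meyer, and Rosenberg 1968) therefore performs each machine step with polynomially many instructions.

In the game, Max first counts up to some $j<(N+1)^k$. The machine is then run on $0^N1^j$, with Max resolving existential choices and Min resolving universal ones. If it accepts, $j$ payments are made, and otherwise none. Max secures $f(N)$ payments by picking $j=f(N)$. For any larger $j$, Min can force rejection. ∎

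### 5.2 Simulation by Robots

We store a counter $x$ as the size of a set $X$. The environment has to supply single robots, and the controller may challenge any set he supplies by sending it home. The run then ends with a long delay that depends on the number of remaining robots. We tune the delays so that a challenge pays off for two or more robots, but not for one.

Fix a counter game and a polynomial $b$ as in Lemma 4, and a clock of length $w$. A play with $j$ payments and $t$ other instructions has *cost* $w(N)\,j+3t$. Let $v_w(N)$ be the minimax value of this cost. Choose clocks of lengths $c$ and $g$ such that, for all $n\ge1$,

$$c(n)\ge (w(n)+3)\,b(n)\qquad\text{and}\qquad g(n)\ge c(n+1)+2.\tag{2}$$

Let *Final* be the fragment "**for** $\mathit{All}$ **do** (clock $g$); **release** $\mathit{All}$". With $n\ge1$ robots left, it takes $D(n):=4+n\,(g(n)+2)$ steps. We put $D(0):=0$. Then $D(n)-D(n-1)\ge g(n)$ for all $n\ge1$, so $D$ is increasing and

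$$c(N)+2+D(N-2)\le D(N-1)\qquad\text{for }N\ge2.\tag{3}$$

**Lemma 5.** *We can construct a robot $R$ with $T_R(N)=v_w(N)+D(N-1)$ for all $N$.*

*Proof.* We translate the instructions as follows.

```
min:   either goto ℓ0  or  goto ℓ1
max:   choose Z ⊆ All;  choose Y ⊆ Z;  •
       either [Y = ∅]      goto ℓ0
       or     [Z \ Y = ∅]  goto ℓ1
dec:   choose Z ⊆ All;  •
       either [Z ∩ X = ∅]  Z := Z ∪ X;  •  goto ℓ0
       or     [Z \ X = ∅]  X := X \ Z;     goto ℓ1
flip:  X := All \ X;  goto ℓ
pay:   clock w;  goto ℓ
halt:  choose Z ⊆ All;  •  release Z;  goto Final
```

The symbol • marks a location that we call a *checkpoint*. The translation of **pay** takes $w(N)$ steps. Using idle edges, we make every branch of every other instruction take exactly three steps, with at least one step after each checkpoint. In **halt**, the release is the third step.

At each checkpoint, the controller has two further options.

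- She may *abort* by taking an edge "$[Z=\emptyset]$ **release** $\mathit{All}$".
- She may *challenge* by taking an edge into the clock $c$, followed by an edge **release** $Z$ into *Final*. This finishes the game in $c(N)+2+D(N-|Z|)$ steps.

Write $v=v_w(N)$. By (2), we have $v\le c(N)$.

*Upper bound.* At a checkpoint, the controller aborts if $Z=\emptyset$, challenges if $|Z|\ge2$, and continues if $|Z|=1$. At **min** instructions, she follows an optimal strategy of Min.

As long as she continues, the program follows a legal play of the counter game. To see this, note that for a singleton $Z$, exactly one guard of **max** or **dec** holds. In the second branch of **dec**, exactly one robot is removed from $X$. In the first branch, $Z$ is disjoint from $X$, so she passes the second checkpoint only if $X=\emptyset$.

At any moment, the simulated play can be completed to one of cost at most $v$. There are three cases.

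- If she aborts, she finishes within $v$ steps.
- If she completes **halt**, she finishes within $v+D(N-1)$ steps.
- If she challenges, then $N\ge2$ and she finishes within $v+c(N)+2+D(N-2)$ steps. By (3), this is at most $v+D(N-1)$.

*Lower bound.* The environment always chooses a singleton $Z$. In **dec**, he takes it from $X$ if $X\neq\emptyset$. In **max**, he chooses $Y=\emptyset$ or $Y=Z$ according to an optimal strategy of Max. Then only the guard of the correct branch holds, and $|Z|=1$ at every checkpoint. In particular, the controller cannot abort. If she completes **halt**, she needs at least $v+D(N-1)$ steps in total. If she challenges, she needs at least $c(N)+D(N-1)\ge v+D(N-1)$ steps.

Lemma 3 turns the program into a robot. ∎

*Proof of Theorem 1.* Fix a controllable fleet. By symmetry, the value $T(\vec q)$ depends only on the number of robots in each state. The resulting game has at most $(2N+1)^{|Q|}$ positions. Its moves can be listed by trying all numbers of robots to send along each transition. Backward induction computes $t_{\mathrm{one}}(N)$ and $t_{\mathrm{two}}(N)$ in time polynomial in $N$, and both are at most the number of positions. So the price is feasible.

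Conversely, let $f$ be feasible and take the counter game of Lemma 4. Choose a clock with $w(N)>3b(N)$ for all $N$. Adding an edge gives a clock of length $w+1$. For both clocks, the cost orders plays lexicographically by $(j,t)$. The minimax value in this order is a pair $(f(N),t^*(N))$, so

$$v_w=w f+3t^*\qquad\text{and}\qquad v_{w+1}=(w+1)f+3t^*.$$

Choose $c$ and $g$ that satisfy (2) for $w+1$, and hence also for $w$. Lemma 5, applied to both clocks with these $c$ and $g$, gives robots $R_1$ and $R_2$ with finite arrival times and $T_{R_1}-T_{R_2}=f$. The fleet of Lemma 2 is controllable and has price $f$. ∎

**Corollary 1.** *The following hold for controllable fleets.*

1. *The sets $\{N\mid\mathcal G_N\models\varphi_{\mathrm{free}}\}$ are exactly the sets of positive integers that are decidable in time polynomial in $N$.*
2. *Deciding whether $\varphi_{\mathrm{free}}$ holds for all $N$ is $\Pi^0_1$-complete. In particular, there is no computable cutoff.*
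3. *Deciding whether $\varphi_{\mathrm{free}}$ holds for all sufficiently large $N$ is $\Sigma^0_2$-complete.*

*Proof.* By Lemma 1, the formula holds exactly where the price is $0$. This gives item 1 and the upper bounds. Given a Turing machine, let $f(N)=1$ if it prints a symbol in step $N$, and let $f(N)=0$ otherwise. This function is feasible. Whether a machine never prints is $\Pi^0_1$-complete, and whether it prints only finitely often is $\Sigma^0_2$-complete. ∎

## 6 The Asymptotic Price of Sharing

The final delay in Section 5 dominates the running time. To affect the growth rate itself, we now represent a real number $x$ by a set of roughly $N^x$ robots. In this section, robots are released only in the last step. The constants in asymptotic notation depend only on the program.

### 6.1 Cube Roots

**Lemma 6.** *For each product $m$ of terms $\|e\|$, there is a delay* **root** $m$ *whose length is at least $N^3m^{1/3}$ and at most $O(N^3m^{1/3})$ whenever $m\le N^3$.*

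*Proof.* Consider the following delay with private variables $U,Y,Z$.

```
         U := All
Reset:   wait N³;  Y := ∅
Ask:     wait m·‖Y‖²;  choose Z ⊆ U;  U := U \ Z;  Y := Y ∪ Z
         either goto Ask  or  goto Reset  or  [Z = ∅] exit
```

Asking gets more expensive as $Y$ grows, and the controller has to balance this against the cost of a reset. Let $t:=N/m^{1/3}$, so that $1\le t\le N$ and

$$N^3/t=mt^2=N^2m^{1/3}.$$

*Upper bound.* The controller exits at the first empty $Z$. Otherwise, she resets if $|Y|\ge t$ and asks again if not. Then *Ask* runs at most $N+1$ times, always starting with $\|Y\|\le t$. The sets $Y$ that she resets are disjoint, so *Reset* runs at most $1+N/t$ times. The total is $O(Nmt^2+N^4/t)=O(N^3m^{1/3})$.

*Lower bound.* The environment chooses singletons while $U\ne\emptyset$, so *Ask* runs at least $N$ times. The resets divide the first $N$ runs into phases. The $j$-th run of a phase starts with $\|Y\|=\max\{j-1,1\}\ge j/2$. Including its reset, a phase with $r$ runs therefore takes at least $N^3+mr^3/12$ steps. This is at least $rN^2m^{1/3}/12$, by the first summand if $r\le t$ and by the second if $r>t$. Summing over the phases gives $N^3m^{1/3}/12$.

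We let **root** $m$ consist of twelve consecutive copies of this delay. ∎

### 6.2 Computing in the Exponent

For $w=w_1w_2\cdots\in\{0,1\}^\omega$, let $\mathrm{val}(w):=\sum_{i\ge1}w_i3^{-i}\in[0,\tfrac12]$. Prepending a digit $i$ to $w$ changes its value from $x$ to $(x+i)/3$. On set sizes, this is the map $N^x\mapsto (N^xN^i)^{1/3}$, which we can enforce with Lemma 6.

**Definition 3.** A *tile* is a $k$-tuple of non-empty finite words over $\{0,1\}$. A *digit system* consists of a finite non-empty set $\Gamma$ of tiles, an end tile $z$, and a finite non-empty set of *forms* $a\in\mathbb N^k$ that all have the same coordinate sum $K\ge2$.

For $\sigma\in\Gamma^+$, let $\sigma_j$ be the concatenation of the $j$-th components of its tiles. We define

$$x_j(\sigma):=\mathrm{val}(\sigma_j\,z_j\,1^\omega),\qquad \mathrm{score}(\sigma):=\max_a\sum_{j=1}^k a_j\,x_j(\sigma),\qquad \mu:=\min\Big\{1,\inf_{\sigma\in\Gamma^+}\mathrm{score}(\sigma)\Big\}.$$

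**Proposition 2.** *From a digit system, we can compute a robot $R$ with*

$$T_R(N)=\Theta(N^{4-\varepsilon}),\qquad\text{where }\ \varepsilon:=\frac{1-\mu}{1+3K/2}.$$

*Moreover, $2^{-K}N^{4-\varepsilon}\le T_R(N)<\infty$ for all $N$.*

*Proof.* The program has variables $\mathit{Pool},X_1,\dots,X_k$, which it first sets to $\mathit{All}$. To *push* a digit $i$ onto $X_j$, it runs the following fragment.

```
Offer:   choose Z ⊆ Pool
         either  Xj := Z                                        (accept)
         or      root ‖Xj‖·Nⁱ;  Pool := Pool \ Z;  goto Offer   (reject)
```

To push a tile, it pushes, for each $j$, the digits of the $j$-th component onto $X_j$, from the last digit to the first.

After the initialization, the controller picks one of two branches. The *default branch* is "**wait** $N^4$; **release** $\mathit{All}$". In the *main branch*, she does the following.

1. She pushes the tile $(1,\dots,1)$ any number of times, then $z$, and then one or more tiles of her choice from $\Gamma$.
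2. For each form $a$, she runs **wait** $N^3\prod_j\|X_j\|^{a_j}$.
3. She releases $\mathit{All}$.

Note that the program does not depend on $\mu$ or $\varepsilon$.

For the analysis, each $X_j$ has an *ideal value* $x_j\in[0,\frac12]$. It starts at $\frac12=\mathrm{val}(1^\omega)$ and becomes $(x_j+i)/3$ when $i$ is pushed. After item 1, it equals $x_j(\sigma)$, where $\sigma$ lists the chosen tiles from $\Gamma$ in reverse order. Let $\delta:=3\varepsilon/2$. Since $K\ge2$ and $0\le\mu\le 1$, we have

$$0\le\delta<\tfrac12,\qquad \varepsilon+\delta/3=\delta,\qquad \mu+K\delta=1-\varepsilon.\tag{4}$$

*Lower bound.* The default branch takes at least $N^4$ steps, so consider the main branch. Suppose that $i$ is being pushed onto $X_j$, and let $x':=(x_j+i)/3$. As long as $|\mathit{Pool}|\ge N/2$, the environment offers a set of size

$$|Z|=\lceil N^{x'+\delta}/2\rceil\le N^{x'+\delta}.$$

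This is possible because $x'+\delta\le1$. It maintains the invariant $|X_j|\ge N^{x_j+\delta}/2$, which holds initially. By Lemma 6 and (4), rejecting the offer takes at least

$$N^3\big(N^{x_j+\delta+i}/2\big)^{1/3}\;\ge\;\tfrac12N^{3+x'+\delta-\varepsilon}\;\ge\;\tfrac12N^{3-\varepsilon}\,|Z|$$

steps. So if $|\mathit{Pool}|$ ever drops below $N/2$, at least $N^{4-\varepsilon}/4\geq 2^{-K}N^{4-\varepsilon}$ steps have passed. Otherwise, the invariant still holds in item 2, which then takes at least

$$2^{-K}N^{3+\mathrm{score}(\sigma)+K\delta}\;\ge\;2^{-K}N^{4-\varepsilon}$$

steps.

*Upper bound.* The default branch shows that $T_R(N)$ is finite and $O(N^4)$. This settles the case $\mu=1$. So let $\mu<1$ and $N\ge2$.

Pick a sequence with score at most $\mu+1/N$. If it has more than $N$ tiles, keep only the first $N$. This preserves the first $N$ digits of each coordinate, so the resulting sequence $\sigma$ has score at most $\mu+1/N+K3^{-N}$.

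The controller pushes $N$ copies of $(1,\dots,1)$, then $z$, and then the tiles of $\sigma$ in reverse order. These are $O(N)$ digits. She accepts an offer iff

$$|Z|\le N^\varepsilon\big(\|X_j\|\,N^i\big)^{1/3}.\tag{5}$$

By Lemma 6, rejecting $Z$ then takes $O(N^{3-\varepsilon}|Z|)$ steps. The rejected sets are non-empty and pairwise disjoint. Item 1 therefore takes $O(N)+O(N^{4-\varepsilon})$ steps.

Let $y_j:=\log_N\|X_j\|-\delta$. The right-hand side of (5) is at least $1$, so it also bounds $\|Z\|$. By (4), an accepted offer thus changes $y_j$ to at most $(y_j+i)/3$. Initially $y_j\le x_j+\frac12$, and at least $N$ digits are pushed onto each variable. So at the end, $y_j\le x_j(\sigma)+3^{-N}$. Hence item 2 takes

$$O\big(N^{3+\mu+K\delta+1/N+2K3^{-N}}\big)=O(N^{4-\varepsilon})$$

steps. Lemma 3 turns the program into a robot. ∎

### 6.3 Undecidability with a Polynomial Gap

An instance of Post's correspondence problem (PCP) is a finite non-empty list of pairs $(u_i,v_i)$ of non-empty words over two letters. A solution is a non-empty sequence of indices for which the concatenations of the $u_i$ and of the $v_i$ agree. The existence of a solution is undecidable (Post 1946).

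**Theorem 2.** *From a PCP instance, we can compute a controllable fleet with the following properties.*

1. *If the instance has no solution, then $\mathcal G_N\models\varphi_{\mathrm{free}}$ for all $N$.*
2. *If it has a solution, then $t_{\mathrm{one}}(N)/t_{\mathrm{two}}(N)=\Theta(N^\varepsilon)$ for some $\varepsilon>0$ that depends on the instance.*

*Furthermore, given a robot $R$ with the promise that $T_R(N)=\Theta(N^\alpha)$ for some $\alpha\le4$, it is undecidable whether $\alpha=4$.*

*Proof.* Encode the two letters as $00$ and $01$, and write $\bar u$ for the bitwise complement of $u$. We use the digit system with

- tiles $(u_i,\bar u_i,v_i,\bar v_i)$,
- end tile $(10,00,10,00)$, and
- forms $(2,0,0,2)$ and $(0,2,2,0)$, so that $K=4$.

Let $\sigma\in\Gamma^+$ have concatenations $u$ and $v$. Its score is $2\max\{x_1+x_4,\,x_2+x_3\}$, where $x_1,\dots,x_4$ are the values of

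$$u\,10\,1^\omega,\qquad \bar u\,00\,1^\omega,\qquad v\,10\,1^\omega,\qquad \bar v\,00\,1^\omega.$$

Suppose that $u=v$, and let $l:=|u|+2$. In both sums, the digits add up to $1$ before position $l$, to $0$ at position $l$, and to $2$ afterwards. So the score is $1-3^{-l}<1$.

Suppose that $u\ne v$. Since $\{00,01,1\}$ is a prefix code, neither of $u1$ and $v1$ is a prefix of the other. Let $j$ be the first position at which they differ. By symmetry, assume that $u1$ has the digit $1$ there. The fourth word begins with the complement of $v1$, so

$$x_1+x_4\ge\sum_{1\le i<j}3^{-i}+2\cdot3^{-j}>\tfrac12,$$

and the score exceeds $1$.

Thus $\mu<1$ iff the instance has a solution. The robot $R$ of Proposition 2 has $T_R(N)=\Theta(N^{4-\varepsilon})$, with $\varepsilon>0$ iff there is a solution. This proves the last claim.

Let $R_1$ be the robot for "**wait** $N^4$; **release** $\mathit{All}$". It satisfies $N^4\le T_{R_1}(N)\le CN^4$ for $C:=7^4+1$. Obtain $R_2$ from the program of $R$ by preceding each edge with a private path of $16C-1$ idle edges, so that $T_{R_2}=16C\cdot T_R$. Apply Lemma 2 to $R_1$ and $R_2$. The resulting fleet is controllable because $T_{R_1}$ is finite.

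If there is no solution, then $T_R(N)\ge N^4/16$ and hence $T_{R_2}(N)\ge T_{R_1}(N)$ for all $N$. So $t_{\mathrm{one}}=t_{\mathrm{two}}$, and Lemma 1 gives item 1. If there is a solution, then $t_{\mathrm{one}}(N)=\Theta(N^4)$ and $t_{\mathrm{two}}(N)=\Theta(N^{4-\varepsilon})$, which gives item 2. ∎

### 6.4 A Transcendental Exponent

Let $\theta$ be the substitution $0\mapsto01$, $1\mapsto10$. The Thue–Morse word $\mathbf t=01101001\cdots$ is its fixed point that starts with $0$. Let $\tau:=\mathrm{val}(\mathbf t)=0.15246\ldots$

Mahler (1929) proved that $\prod_{n\ge0}(1-\zeta^{2^n})$ is transcendental for every algebraic $\zeta$ with $0<|\zeta|<1$. This product equals $\sum_{i\ge1}(1-2\mathbf t_i)\,\zeta^{i-1}$, which is $\frac32-6\tau$ at $\zeta=\frac13$. So $\tau$ is transcendental.

**Theorem 3.** *There is a robot $R$ with $T_R(N)=\Theta(N^\alpha)$ for the transcendental number $\alpha=(43+2\tau)/11=3.9368\ldots$*

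*Proof.* We use the tiles $(0,1,01)$ and $(1,0,10)$, the end tile $(1,1,1)$, and the forms $(2,1,0)$ and $(0,1,2)$. Thus $K=3$.

We extend the score to infinite tile sequences by taking the values of the infinite concatenations. Since finite sequences are completed with ones, the coordinates of a finite sequence $\sigma$ are at least those of each infinite extension, and they exceed them by at most $3^{-|\sigma|}$. The infimum of the score is therefore the same over finite and over infinite sequences.

An infinite sequence spells $(w,\bar w,\theta(w))$ for an arbitrary $w\in\{0,1\}^\omega$. With $x:=\mathrm{val}(w)$ and $y:=\mathrm{val}(\theta(w))$, its score is

$$2\max\{x,y\}+\big(\tfrac12-x\big)=\tfrac12+y+|x-y|.$$

For $w=\mathbf t$, this equals $\frac12+\tau$. We show that no other word does better. Let $j$ be the first position at which $w$ differs from $\mathbf t$.

If $j=1$, then $\theta(w)$ starts with $1$, so $y\ge\frac13>\tau$.

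If $j\ge2$, then $\theta(w)$ agrees with $\theta(\mathbf t)=\mathbf t$ on the first $2(j-1)\ge j$ positions. Hence $y\ge\tau-3^{-j}/2$. It also follows that $w$ and $\theta(w)$ first differ at position $j$, so $|x-y|\ge3^{-j}/2$. Together, these give $y+|x-y|\ge\tau$.

We conclude that $\mu=\frac12+\tau$. Proposition 2 yields $\varepsilon=(1-2\tau)/11$, and $4-\varepsilon=\alpha$. ∎

## 7 Conclusion

The decidability of HyperATL$^*_S$ on single game structures does not extend to all fleet sizes at once. Two strategic quantifiers, one until operator, and robots without any interaction suffice for undecidability, although controllability is decidable for the same fleets. For controllable fleets, the price of sharing can be any feasible function and no other, and it is undecidable whether the relative slowdown is bounded.

The gap exponent in Theorem 2 depends on the instance. We leave open whether the growth exponent of an arrival time can be approximated to a given precision, and which real numbers occur as exponents.
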